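# Sharp Convergence Conditions for Training with Approximate Tensor Operations

Claude

*Autonomous unpublished manuscript*

## Abstract

Column-row sampling (CRS) accelerates training by evaluating a random part of each matrix product, with probabilities proportional to the norms of the inputs and weights. In linear regression, its expected update descends a regularized loss. We ask whether the training iterates reach the minimizer of that loss. For a layer with $d$ outputs, Gaussian label noise and a minimizer that prunes a feature, we give a necessary and sufficient condition on regular learning rate schedules $\eta_t$. Convergence has positive probability exactly when $\sum_t\eta_t^{(d+1)/2}<\infty$ if $d\ge2$, and exactly when $\sum_t t\eta_t^2/\log t<\infty$ if $d=1$. Otherwise training almost surely loses all of its progress infinitely often, although the objective is strongly convex. With one output, this happens for every schedule $t^{-\alpha}$ with $0<\alpha\le1$. We also determine the exact almost-sure convergence exponent, treat Bernoulli-CRS, and extend the negative result to the output layer of deep networks. Finally, we show that a vanishing amount of uniform sampling restores almost-sure convergence.

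## 1 Introduction

Adelman, Levy, Hakimi and Silberstein [1] train neural networks with sampled tensor operations. They prove convergence guarantees when only the backward pass is approximated. On larger models, however, they obtain better accuracy with *consistent sampling*: the forward pass is sampled, and gradients flow only to the selected weights. For linear regression they compute the expected update of this scheme, and conclude that it minimizes the original loss plus a regularizer.

Consistent sampling contains a feedback loop that the expected update does not reveal. A small weight is rarely selected, and when it is selected, its gradient is divided by a small probability. The probabilities that are optimal for the forward product therefore give the largest updates to the smallest weights. At the same time, the regularizer pushes some weights to zero.

This raises the question we study: **for which learning rates does training with norm-proportional sampling converge to the minimizer of its own objective?** The answer depends on the number of outputs of the layer. It agrees with the classical condition $\sum\eta_t^2<\infty$ only when that number is three.

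We establish the following:

- An exact convergence criterion for CRS and Bernoulli-CRS (Theorem 1).
- The exact almost-sure exponent for polynomial schedules, which is smaller than that of exact SGD for every number of outputs (Theorem 2).
- A non-convergence theorem for the output layer of a network of any depth (Theorem 3).
- A modification of CRS that uses the same number of samples and converges almost surely to the same minimizer (Theorem 4).

## 2 Related work

We are not aware of an earlier sharp convergence criterion for SGD whose forward pass is sampled according to the current weights.

### 2.1 Approximate forward and backward passes

CRS and its optimal probabilities are due to Drineas, Kannan and Mahoney [2], and Bernoulli-CRS is due to [1]. The guarantees in [1] and the later estimators in [4, 5] keep the forward pass exact. Our results do not conflict with them.

Kong, Zhang and Yuan [6] analyze perturbations of both passes. They give sufficient conditions for convergence, and examples in which forward perturbations bias the gradient. In our setting the CRS gradient is unbiased for a strongly convex objective, and training fails to converge even to that objective's minimizer.

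### 2.2 Sampling and Dropout

**Fixed probabilities.** In linear regression, Dropout induces a weighted $L_2$ penalty [7]. When the law of the mask does not depend on the weights, Senen-Cerda and Sanders [8] prove almost-sure convergence of projected training under the usual Robbins–Monro conditions. Li, Schmidt-Hieber and Wu [9] prove limit theorems for linear models with such masks.

**Adaptive probabilities.** The closest work besides [1] is that of LeJeune, Javadi and Baraniuk [3]. They show that keep probabilities which increase with the weights induce sparsity-promoting penalties, and they note that small probabilities make gradients noisy. Our Proposition 1 is a calculation in their spirit. Their theory identifies the objective, whereas our theorems concern the random iterates.

### 2.3 Stochastic approximation

Known obstructions to convergence include unstable equilibria [10] and noise with too few moments [11]. Here the equilibrium is stable and the data have all moments.

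Three ideas we use come from elsewhere. Trapping by a jump rate that vanishes at the origin, with dimension-dependent behavior, appears in subrecoil laser cooling [12]. Our decomposition at the last update of a weight follows the last-visit argument of Dvoretzky and Erdős [13]. The modification in Section 6 is a defensive mixture [14] whose weight tends to zero.

## 3 Approximate Linear Regression

Let $W\in\mathbb R^{n\times d}$ have rows $w_j$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\hat w=w/|w|$. Each step draws an i.i.d. minibatch $X\in\mathbb R^{m\times n}$ with columns $x_j$, and labels
$$Y=\bar Y+\sigma\Xi .$$
We assume that $\bar Y$ is bounded and that the norms $|x_j|$ lie between two positive constants. Also $\sigma>0$, and $\Xi$ is a standard Gaussian matrix independent of $X$, $\bar Y$, the sampling and the past. The dependence of $\bar Y$ on $X$ is arbitrary.

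Given a sample budget $k$, put
$$a_j=|x_j||w_j|,\qquad \theta=\frac1k\sum_{j}a_j .$$
We consider the two samplers of [1]. In both, $Z_j$ counts the selections of row $j$, and $q_j$ is its mean.

- **CRS** makes $k$ independent draws with probabilities $q_j/k$, where $q_j=a_j/\theta$.
- **Bernoulli-CRS** draws independent $Z_j\sim\text{Bernoulli}(q_j)$, where $q_j=\min\{1,a_j/\theta\}$.

With $M=\operatorname{diag}(Z_j/q_j)$, consistent sampling for the squared loss gives
$$W_{t+1}=W_t-\eta_t\,MX^\top(XMW_t-Y).\tag{1}$$
All initial rows are nonzero. Because of the label noise, they almost surely remain so.

Let $H=\mathbb E[X^\top X]$ and $B=\mathbb E[X^\top Y]$. The expected gradient in (1) has rows
$$G_j(W)=A_j(W)+\lambda_j(W)\,\hat w_j,\tag{2}$$
where $A$ and $\lambda_j$ are the following Lipschitz functions.

| Sampler | $A(W)$ | $\lambda_j(W)$ |
|---|---|---|
| CRS | $(1-1/k)HW-B$ | $\mathbb E[\lvert x_j\rvert\,\theta]$ |
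| Bernoulli-CRS | $(H-\operatorname{diag}H)W-B$ | $\mathbb E[\lvert x_j\rvert\max\{a_j,\theta\}]$ |

We call row $j$ of $W^*$ **pruned** if $w_j^*=0$ and $|A_j(W^*)|<\lambda_j(W^*)$. We call $W^*$ **attracting on $D$** if, for some $\mu>0$,
$$\langle G(W),W-W^*\rangle\ge\mu|W-W^*|^2\tag{3}$$
for all $W\in D$ with nonzero rows. Feature $j$ is **irrelevant** if $B_j=0$ and $H_{ij}=0$ for all $i\ne j$.

**Proposition 1.** *Consider CRS with $k\ge2$, $H\succ0$ and $B\neq0$. Then $G$ is the gradient of the strongly convex function*
$$F(W)=\tfrac12\,\mathbb E|XW-Y|^2+\tfrac1{2k}\,\mathbb E\Big[\Big(\sum_j|x_j||w_j|\Big)^2-|XW|^2\Big].$$
*Its minimizer $W^*$ is nonzero and attracting everywhere. The row of every irrelevant feature is pruned.*

Weak features are pruned too. For example, if $|x_j|\equiv1$ and $H=I$, CRS prunes row $j$ exactly when
$$\sum_i\big(|B_i|-|B_j|\big)_+>(k-1)|B_j| .$$
For Bernoulli-CRS on such data, suppose that a nonempty proper set $J$ of rows satisfies
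$$\min_{j\in J}|B_j|>\frac1k\sum_{j\in J}|B_j|>\max_{j\notin J}|B_j|.$$
Then the matrix equal to $B$ on $J$ and zero elsewhere is attracting on a ball around itself, and its zero rows are pruned. Appendix B.1 verifies these statements.

## 4 Convergence and Learning Rates

We call a positive nonincreasing schedule **regular** if:

- $\sum\eta_t=\infty$, and $\eta_t=O(t^{-\alpha})$ for some $\alpha>0$;
- for large $t$, the sequence $t\eta_t$ is monotone and $t^{3/2}\eta_t$ is nondecreasing.

This includes $t^{-\alpha}$ for $0<\alpha\le1$, also with logarithmic factors that keep the sum infinite. All schedules below are regular. Define
$$\mathcal S_1=\sum_{t\ge2}\frac{t\,\eta_t^2}{\log t},\qquad \mathcal S_d=\sum_t\eta_t^{(d+1)/2}\quad(d\ge2).$$

**Theorem 1.** *For either sampler, let $W^*$ be attracting on a compact set $D$ with $0\notin D$.*

*(a) If $\mathcal S_d<\infty$, then $W_t\to W^*$ almost surely on the event that $W_t\in D$ for all large $t$. If, in addition, $D$ is a ball centered at $W^*$ and training starts at step $T$ from a fixed interior point of $D$, then $\mathbb P(W_t\to W^*)\to1$ as $T\to\infty$.*

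*(b) If $\mathcal S_d=\infty$ and $W^*$ has a pruned row, then almost surely $W_t\notin D$ for infinitely many $t$.*

**Corollary.** *In the setting of Proposition 1, suppose that $W^*$ has a pruned row. From every initialization,*
$$\mathbb P(W_t\to W^*)>0\iff\mathcal S_d<\infty .$$
*If $\mathcal S_d=\infty$, then almost surely $\limsup_tF(W_t)\ge F(0)>F(W^*)$.*

In the second case the model repeatedly becomes, in the limit, no better than the zero predictor. Table 1 lists the thresholds. Neither the batch size nor the constant multiplying the schedule affects them.

| Outputs | Schedule | Convergence is possible exactly when |
|---|---|---|
| $d=1$ | $t^{-\alpha}$ | never |
| $d=1$ | $t^{-1}(\log\log t)^{-\gamma}$ | $\gamma>1/2$ |
| $d=2$ | $t^{-\alpha}$ | $\alpha>2/3$ |
| $d\ge3$ | $t^{-\alpha}$ | $\alpha>2/(d+1)$ |

*Table 1: Consequences of the corollary, for $0<\alpha\le1$.*

Informally, a pruned row fluctuates at scale $\sqrt\eta$, where it is selected once in about $\eta^{-1/2}$ steps. Each update lands within distance $\eta$ of zero with probability about $\eta^{d/2}$. The next update then has size of order one. This suggests large jumps at rate $\eta^{(d+1)/2}$. When $d=1$, the waiting time near zero has a logarithmically divergent mean, which changes the criterion.

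Smaller jumps persist even when training converges, and they determine its speed.

**Theorem 2.** *Let $d\ge2$ and $\eta_t=\eta_1t^{-\alpha}$ with $2/(d+1)<\alpha<1$. For either sampler, let $W^*$ be attracting on a ball around itself. Suppose that it has a zero row and that all its zero rows are pruned. Set*
$$\beta^*=\frac\alpha2-\frac{2-\alpha}{2d}.$$
*Almost surely on the event $W_t\to W^*$,*
$$t^{\beta}|W_t-W^*|\to0\ \text{ for all }\beta<\beta^*,\qquad \limsup_t\,t^{\beta^*}|W_t-W^*|=\infty .$$

The corresponding exponent for exact SGD is $\alpha/2$ [15].

## 5 Sampling in Non-Linear Deep Networks

The negative result does not require convexity. Let $W$ be the output layer of a network, updated by (1). Let $X$ be produced by hidden layers with parameters $\vartheta_t$. These layers may use their own sampling and any update rule.

The law of $(X,\bar Y)$ now depends on the past through $\vartheta_t$. We keep the bounds and the noise assumption of Section 3. The bounds on $|x_j|$ hold, for example, if the last hidden features are normalized over the batch. The conditional expected gradient $G_t$ has the form (2), with $A_j$ and $\lambda_j$ depending on $(W_t,\vartheta_t)$.

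**Theorem 3.** *Let $\mathcal S_d=\infty$. For either sampler and every row $j$, the following event has probability zero:*
$$0<\liminf_t|W_t|\le\limsup_t|W_t|<\infty\quad\text{and}\quad\liminf_t\,\langle G_{t,j},\hat w_{t,j}\rangle>0 .$$
*In particular, if the functions $A_j$ and $\lambda_j$ are continuous, then almost surely $(W_t,\vartheta_t)$ does not converge to a network with a pruned output row.*

## 6 CRS with a Vanishing Uniform Component

We return to linear regression and prevent rare selections directly. Let $\epsilon_t=\min\{1/2,\sqrt{\eta_t}\}$. In both the draws and the scaling of CRS, replace $q_j$ by
$$q_j'=(1-\epsilon_t)\,q_j+\epsilon_t\,k/n .$$
Each step still makes $k$ draws, and the forward product remains unbiased.

**Theorem 4.** *In the setting of Proposition 1, the modified algorithm converges almost surely to the minimizer of $F$, for every $d$, every regular schedule and every initialization.*

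## 7 Conclusion

Probabilities that are optimal for a single matrix product can make training fail, even on a strongly convex objective. We determined exactly when this happens and how much slower training is otherwise.

The results are asymptotic and concern plain SGD with Gaussian label noise. They do not cover momentum, weight decay or the deterministic top-$k$ selection behind the speedups reported in [1]. When $\mathcal S_d<\infty$, we have not shown that unmodified CRS converges with probability one. What remains is to exclude runs with a subsequence tending to zero or to infinity.

# Appendices

## A Properties of a Sampled Row

This appendix applies to both samplers, and also in the setting of Section 5.

Let $\mathcal F_t$ be the history before step $t$. Fix $R\ge1$ and a sufficiently large $T$, and condition on $\mathcal F_T$. Let $\kappa\ge T$ be a stopping time such that
$$1/R\le|W_t|\le R\qquad(T\le t<\kappa).$$
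An event that requires a condition for all large $t$ is a countable union, over $T$, of events $\{\kappa=\infty\}$. It therefore suffices to study these.

Sums over time start at $T$. The positive constants $c,C$ may change between occurrences, but do not depend on time, $T$ or $W_T$. We fix a row $j$, write it as $w_t$, and put $\Delta=w_{t+1}-w_t$.

**Lemma 1.** *Condition on $\mathcal F_t$ and suppose $1/R\le|W_t|\le R$. Write $w=w_t$ and $\eta=\eta_t$.*

*(i) The row is selected with probability between $c|w|$ and $C|w|$. If it is not selected, then $\Delta=0$. Otherwise*
$$\Delta=\frac{\eta}{|w|}(b+\nu\zeta),$$
*where $|b|\le C$, $c\le\nu\le C$, and $\zeta$ is a standard Gaussian vector independent of $(b,\nu)$. Hence, for $r\ge1$,*
$$\mathbb E[|\Delta|^r\mid\mathcal F_t]\le C_r\,\eta\,(\eta/|w|)^{r-1}.\tag{4}$$

*(ii) The measure $\mathbb P(\text{selected},\,w_{t+1}\in dv\mid\mathcal F_t)$ has a density $\eta^{(1-d)/2}g_t(v)$. For $|v|\le\sqrt\eta$,*
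$$g_t(v)\le C,\qquad|g_t(v)-g_t(0)|\le C|v|/\sqrt\eta .$$

*(iii) If $0<\epsilon\le|w|/\sqrt\eta\le K$, then $g_t(0)\ge c_{\epsilon,K}>0$.*

*Proof.* Both samplers have $c|w|\le q_j\le C|w|$. Given $X$, they select the row with probability in $[q_j/k,q_j]$. Also
$$|XMW_t|\le\sum_iZ_ia_i/q_i\le C|W_t|.$$
Thus (i) holds with
$$b=-\frac{Z_j|w|}{q_j}\,x_j^\top(XMW_t-\bar Y),\qquad\nu=\frac{\sigma Z_j|w||x_j|}{q_j},\qquad\zeta=\frac{x_j^\top\Xi}{|x_j|}.$$

Given selection, $b+\nu\zeta$ has a Gaussian mixture density $f$ satisfying
$$f(y)\ge ce^{-C|y|^2},\qquad f(y)+|\nabla f(y)|\le Ce^{-c|y|^2}.$$
Let $\pi$ be the selection probability and $u=|w|/\sqrt\eta$. A change of variables gives
$$g_t(v)=\frac{\pi}{|w|}\,u^{d+1}f\Big(\frac{u(v-w)}{\sqrt\eta}\Big).$$
For $|v|\le\sqrt\eta$, the argument of $f$ has norm at least $u(u-1)$. Therefore $g_t\le C$ and $|\nabla g_t|\le C/\sqrt\eta$ there, which proves (ii). At $v=0$ the argument has norm $u^2$, which proves (iii). ∎

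Define $\Lambda_s=\mathbb E[g_s(0);\,s<\kappa]$. The next lemma bounds the probability of finding the row near zero.

**Lemma 2.** *If $d=1$, then for all $N\ge T$,*
$$\sum_{s\le N}\Lambda_s\le CN/\log N.\tag{5}$$
*For any $d$, if $\sqrt{\eta_t}<|w_T|$, the measure $\mathbb P(t<\kappa,\,w_t\in dv)$ has a density $\rho_t$ on $|v|\le\sqrt{\eta_t}$, and*
$$\rho_t(v)\le\begin{cases}C\,\eta_t^{(1-d)/2}/|v|,&d\ge2,\\ C\,t/\log t,&d=1.\end{cases}\tag{6}$$
*For such $t$, if $d=1$ and $0<\epsilon\le1$, then also*
$$\mathbb P(t<\kappa,\ |w_t|\le\epsilon\sqrt{\eta_t})\le C\epsilon+C\sum_{s<t}\frac{\Lambda_s}{t-s}.\tag{7}$$

*Proof.* Let $d=1$ and fix $t$. For $s<t$, consider the event that $s$ is the last step before $\min\{t,\kappa\}$ at which the row is selected. These events are disjoint. A row at $v$ is selected with probability at most $C|v|$ at each step before $\kappa$. Lemma 1(ii) and $\eta_s\ge\eta_t$ therefore give
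$$1\ge\sum_{s<t}\int_{|v|\le\sqrt{\eta_t}}\Big(\Lambda_s-\frac{C|v|}{\sqrt{\eta_t}}\Big)(1-C|v|)^{t-s-1}\,dv .$$
Here $C|v|\le1/2$ because $T$ is large.

Summing the geometric series shows that the subtracted terms total at most $C$. If $t-s\ge\eta_t^{-1/2}$, the range $|v|\le1/(t-s)$ contributes at least $c\Lambda_s/(t-s)$ to the remaining terms. Hence
$$\sum_{s\le t-\eta_t^{-1/2}}\frac{\Lambda_s}{t-s}\le C .$$
Sum this inequality over $t\le2N$. Regularity gives $\eta_{2N}^{-1/2}\le CN^{3/4}$. For large $N$, each $\Lambda_s$ with $s\le N$ thus receives a coefficient of at least
$$\sum_{CN^{3/4}\le i\le N}\frac1i\ge c\log N.$$
This proves (5).

Now let $d$ be arbitrary. If $|w_t|\le\sqrt{\eta_t}<|w_T|$, the row has been selected at least once. Splitting according to its last selection gives
$$\rho_t(v)\le\sum_{s<t}\eta_s^{(1-d)/2}\,\mathbb E[g_s(v);\,s<\kappa]\,(1-c|v|)^{t-s-1}.$$
For $d\ge2$, use $g_s\le C$ and $\eta_s\ge\eta_t$, and sum the series. For $d=1$, Lemma 1(ii) gives
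$$\rho_t(v)\le\sum_{s<t}\Lambda_s(1-c|v|)^{t-s-1}+C\eta_t^{-1/2}.$$
Together with (5) and $\eta_t^{-1/2}\le Ct^{3/4}$, this proves (6). Integrating it over $|v|\le\epsilon\sqrt{\eta_t}$ proves (7). ∎

We next show that a row which stays bounded cannot spend much time at scale $\sqrt{\eta_t}$. Let $L_t=\log t$ if $d=1$, and $L_t=1$ otherwise. For $\beta\ge0$, define
$$e_t=\min\Big\{1,\min_{1\le s\le t}s\eta_s\Big\},\qquad h_t=\frac{\eta_t^{(d-1)/2}\,t^{\beta d}\,e_t}{L_t},\qquad \Sigma_N=\sum_{t\le N}\eta_th_t .$$
Call $\beta$ **admissible** if $h_t$ is nonincreasing, $\Sigma_N\to\infty$, and $t^\beta\sqrt{\eta_t}\,L_t\to0$. We use two cases.

- **If $\mathcal S_d=\infty$, then $\beta=0$ is admissible.** Only divergence needs checking. For $d\ge2$, the sequence $t\eta_t$ must be unbounded, so it tends to infinity and $e_t\ge c$. For $d=1$, either $t\eta_t\ge c$ and $\eta_th_t\ge c/(t\log t)$, or $t\eta_t$ eventually decreases to zero and $\eta_th_t=t\eta_t^2/\log t$ for large $t$.
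- **In Theorem 2, $\beta^*$ is admissible.** There $h_t$ is proportional to $t^{\alpha-1}$, and $0<\beta^*<\alpha/2$.

**Lemma 3.** *Let $\beta$ be admissible, and suppose $|w_t|\le Rt^{-\beta}$ for $T\le t<\kappa$. For every $K\ge1$,*
$$\sum_{t\le N}\eta_th_t\,\mathbb P(t<\kappa,\ |w_t|\le K\sqrt{\eta_t})=o(\Sigma_N).$$

*Proof.* Put $\ell_s=\eta_ss^\beta$, which is at most $\sqrt{\eta_s}$ for $s\ge T$. Let $E_s$ be the event that all of the following hold:

- $s<\kappa<\infty$;
- the row is selected at step $s$, and $\ell_s/2\le|w_{s+1}|\le\ell_s$;
- the row is not selected at any step $u$ with $s<u<\kappa-1$.

On $E_s$, either $s=\kappa-1$ or $s$ is the last selection before $\kappa-1$. So at most two of these events occur, and $\sum_s\mathbb P(E_s)\le2$.

Suppose the row lands in the stated shell at a step $s<\kappa$. Let $\tau$ be the first $u>s$ such that $u=\kappa$ or the row is selected at step $u$. The conditional probability that $\tau\le2s$ is at least
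$$1-(1-c\ell_s)^s\ge c\min\{1,s\ell_s\}\ge ce_s.$$

If $\tau\le 2s$ and $\tau=\kappa$, then $E_s$ holds. If $\tau\le2s$ and $\tau<\kappa$, regularity gives $\eta_\tau\ge c\eta_s$. The update at step $\tau$ then has a Gaussian part with standard deviation at least $c\eta_s/\ell_s=cs^{-\beta}$. Whatever its mean, it gives $|w_{\tau+1}|>Rs^{-\beta}$ with probability at least $c$. In that case $\kappa=\tau+1$, and again $E_s$ holds.

By Lemma 1(ii), it follows that
$$\mathbb P(E_s)\ge c\,e_s\,\eta_s^{(1-d)/2}\ell_s^d\,\big(\Lambda_s-Cs^\beta\sqrt{\eta_s}\big)=c\,\eta_sh_sL_s\big(\Lambda_s-Cs^\beta\sqrt{\eta_s}\big).$$
Summing and using admissibility, we get
$$\sum_{s\le N}\eta_sh_sL_s\Lambda_s=o(\Sigma_N).\tag{8}$$

Fix $0<\epsilon\le1$. Lemma 1(iii) gives
$$\mathbb P(t<\kappa,\ |w_t|\le K\sqrt{\eta_t})\le C_{\epsilon,K}\Lambda_t+\mathbb P(t<\kappa,\ |w_t|\le\epsilon\sqrt{\eta_t}).$$
By (8), the first term contributes $o(\Sigma_N)$ to the weighted sum. For the second term we may discard the finitely many $t$ with $\sqrt{\eta_t}\ge|w_T|$.

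If $d\ge2$, the second term is at most $C\epsilon^{d-1}$ by (6). If $d=1$, then by (5) and (7) it is at most
$$C\epsilon+\frac C{\log t}+C\sum_{t/2\le s<t}\frac{\Lambda_s}{t-s}.$$
Since $\eta_th_t$ is nonincreasing, the last sum contributes at most $C\sum_{s\le N}\eta_sh_s\Lambda_s\log s$, which is $o(\Sigma_N)$ by (8).

In both cases the total is at most $C\epsilon\Sigma_N+o(\Sigma_N)$. Letting $\epsilon\to0$ completes the proof. ∎

**Lemma 4.** *Let $J$ be a set of rows satisfying the hypothesis of Lemma 3 with the same $\beta$. Let $I_t$ be the indicator that $|w_{t,j}|\le K\sqrt{\eta_t}$ for some $j\in J$. Suppose that an adapted process $\Psi_t\ge0$ satisfies*
$$\mathbb E[\Psi_{t+1}\mid\mathcal F_t]\le\Psi_t-c\eta_t+C\eta_tI_t\qquad\text{on }\{t<\kappa\}.$$
*Then $\kappa<\infty$ almost surely.*

*Proof.* The numbers $y_t=\mathbb E[\Psi_t;\,t<\kappa]$ satisfy
$$h_{t+1}y_{t+1}\le h_ty_t-c\,\eta_th_t\,\mathbb P(\kappa=\infty)+C\eta_th_t\,\mathbb E[I_t;\,t<\kappa].$$
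Summing and applying Lemma 3 gives $c\,\mathbb P(\kappa=\infty)\Sigma_N\le h_Ty_T+o(\Sigma_N)$. Since $\Sigma_N\to\infty$, the probability is zero. ∎

To apply Lemma 4, we use the inequality
$$|w+\Delta|\le|w|+\langle\hat w,\Delta\rangle+\frac{|\Delta|^2}{2|w|}$$
when $|w|>K\sqrt{\eta_t}$, and the triangle inequality otherwise. With (4) and $|G_{t,j}|\le C$, this yields, on $\{t<\kappa\}$,
$$\mathbb E[|w_{t+1}|\mid\mathcal F_t]\le|w_t|-\eta_t\langle G_{t,j},\hat w_t\rangle+C\eta_t\big(K^{-2}+\mathbf 1\{|w_t|\le K\sqrt{\eta_t}\}\big).\tag{9}$$
The constant $C$ does not depend on $K$.

## B Proofs

We use the Robbins–Siegmund theorem [16] in the following form. Suppose that nonnegative adapted sequences satisfy
$$\mathbb E[\Psi_{t+1}\mid\mathcal F_t]\le\Psi_t-P_t+Q_t,$$
and that $\sum Q_t<\infty$ almost surely. Then, almost surely, $\Psi_t$ has a finite limit and $\sum P_t<\infty$.

We also use Taylor's inequality for even $r\ge2$:
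$$|U+\Delta|^r\le|U|^r+r|U|^{r-2}\langle U,\Delta\rangle+C\big(|U|^{r-2}|\Delta|^2+|\Delta|^r\big).\tag{10}$$
Constants may now depend on $r$. Throughout, $V_t=|W_t-W^*|$.

### B.1 Proofs for Section 3 - Approximate Linear Regression

Given the data, the second moments of the sampling matrix are
$$\mathbb E[M_{ii}M_{jj}]=\begin{cases}1-1/k+\delta_{ij}/q_j&\text{for CRS},\\ 1+\delta_{ij}(1/q_j-1)&\text{for Bernoulli-CRS}.\end{cases}$$
Since $\mathbb EM=I$ and $|x_j|^2w_j/q_j=|x_j|(a_j/q_j)\hat w_j$, we obtain (2).

*Proof of Proposition 1.* Up to an additive constant,
$$F(W)=Q(W)+\tfrac k2\,\mathbb E\theta^2,\qquad Q(W)=\tfrac12(1-1/k)\langle W,HW\rangle-\langle B,W\rangle .$$
Here $Q$ is strongly convex, and $\theta$ is a norm of $W$. Differentiating at a matrix with nonzero rows gives $G$. Convexity and strong convexity yield, for some $\mu>0$,
$$\langle G(W),W-W^*\rangle\ge F(W)-F(W^*)\ge\mu|W-W^*|^2.$$
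Since $F(\epsilon B)=F(0)-\epsilon|B|^2+O(\epsilon^2)$, we have $W^*\ne0$.

If feature $j$ is irrelevant, setting $w_j$ to zero does not increase $F$. Thus $w_j^*=0$, and $|A_j(W^*)|=0<\lambda_j(W^*)$. ∎

For the two examples, let $|x_j|\equiv1$ and $H=I$, and let $\theta^*$ be the value of $\theta$ at $W^*$.

For CRS, optimality gives $(1-1/k)|w_j^*|=(|B_j|-\theta^*)_+$. Summing shows that $\theta^*$ is the root of the strictly decreasing function
$$y\mapsto\sum_i(|B_i|-y)_+-(k-1)y.$$
Row $j$ is pruned exactly when $|B_j|<\theta^*$, which is the stated condition.

For Bernoulli-CRS, near the stated matrix we have $G_j=w_j-B_j$ for $j\in J$. For $j\notin J$ we have $|B_j|<\theta^*$, so nearby
$$\langle G_j,w_j\rangle\ge(\theta-|B_j|)|w_j|\ge|w_j|^2.$$
These rows are therefore pruned, and (3) holds with $\mu=1$.

### B.2 Proofs for Section 4 - Convergence and Learning Rates

*Proof of Theorem 1.* Let $\kappa$ be the first $t\ge T$ with $W_t\notin D$, and let $\bar R=\max_{W\in D}|W-W^*|$. For even $r\ge2$, put
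$$\psi_t=\min\{V_t,\bar R+1\}^r,\qquad z_t=\max_j\min\{1,\eta_t/|w_{t,j}|\}.$$

Let $t<\kappa$ and $\Delta=W_{t+1}-W_t$. Then $\psi_{t+1}-\psi_t$ is at most
$$rV_t^{r-2}\langle W_t-W^*,\Delta\rangle+CV_t^{r-2}\min\{|\Delta|,|\Delta|^2\}+C\min\{|\Delta|,|\Delta|^r\}.$$
For $|\Delta|\le1$ this is (10). For $|\Delta|>1$ it follows from the boundedness of $\psi_{t+1}$ and $V_t$.

Applying (4) to each row, the two minima have conditional means at most $C\eta_tz_t$ and $C\eta_tz_t^{r-1}$. By (3) and Young's inequality,
$$\mathbb E[\psi_{t+1}\mid\mathcal F_t]\le(1-\mu\eta_t)\psi_t+C\eta_tz_t^{r/2}\qquad\text{on }\{t<\kappa\}.\tag{11}$$

**Part (a).** Take $r\ge2d+2$, and let $t$ satisfy $\sqrt{\eta_t}<\min_j|w_{T,j}|$. A row of norm greater than $\sqrt{\eta_t}$ contributes at most $\eta_t^{(d+1)/2}$ to $z_t^{r/2}$. For smaller rows we use (6) and the integrals
$$\int_{\mathbb R^d}\min\{1,\eta/|v|\}^{r/2}\frac{dv}{|v|}=C\eta^{d-1}\quad(d\ge2),\qquad\int_{\mathbb R}\min\{1,\eta/|v|\}^{r/2}dv=C\eta .$$
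This gives
$$\eta_t\,\mathbb E[z_t^{r/2};\,t<\kappa]\le\begin{cases}C\eta_t^{(d+1)/2},&d\ge2,\\ Ct\eta_t^2/\log t,&d=1.\end{cases}\tag{12}$$

The right side is summable. Apply Robbins–Siegmund to $\psi_{t\wedge\kappa}$. On $\{\kappa=\infty\}$, the sequence $\psi_t$ converges and $\sum\eta_t\psi_t<\infty$. Since $\sum\eta_t=\infty$, its limit is zero.

Now let $D$ be the ball of radius $\bar R$ around $W^*$. When $\sqrt{\eta_T}<\min_j|w_{T,j}|$, summing (11) and using (12) gives
$$\mathbb P(\kappa<\infty)\le(V_T/\bar R)^r+C\,\mathcal S_d(T),\tag{13}$$
where $\mathcal S_d(T)$ is the tail of $\mathcal S_d$ from step $T$. Let $T\to\infty$, and then $r\to\infty$.

**Part (b).** Let row $j$ be pruned, and put $\gamma=\lambda_j(W^*)-|A_j(W^*)|>0$. Lipschitz continuity gives
$$\langle G_j(W_t),\hat w_{t,j}\rangle\ge\gamma-C_1V_t .$$
Take $r=2$, and choose $\Gamma$ so that $\Gamma\mu y^2-C_1y\ge-\gamma/2$ for all $y\ge0$. Set $\Psi_t=|w_{t,j}|+\Gamma\psi_t$.

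Define $I_t$ as in Lemma 4, with $J$ the set of all rows and $K\ge1$. Then $z_t\le\sqrt{\eta_t}+I_t$. By (9) and (11), on $\{t<\kappa\}$,
$$\mathbb E[\Psi_{t+1}\mid\mathcal F_t]\le\Psi_t-\tfrac\gamma2\eta_t+C\eta_t\big(K^{-2}+\sqrt{\eta_t}+I_t\big).$$
For large $K$ and $T$, Lemma 4 applies with $\beta=0$. Thus $\kappa<\infty$ almost surely, for every large $T$. ∎

*Proof of the Corollary.* Suppose $\mathcal S_d=\infty$. Apply part (b) to $D=\{1/R\le|W|\le R\}$ for every integer $R\ge1$. Almost surely, a subsequence of $|W_t|$ tends to zero or to infinity. Since $F$ is continuous and coercive, $\limsup F(W_t)\ge F(0)$. In particular, $W_t$ does not converge to $W^*$.

Suppose $\mathcal S_d<\infty$, and let $D$ be the ball of radius $\bar R=|W^*|/2$ around $W^*$. Choose a nonempty product $O$ of open balls, one for each row, that lies within $\bar R/2$ of $W^*$ and has all rows bounded away from zero. For large $T$, (13) and part (a) give convergence with probability at least $1/2$ from every $W_T\in O$.

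With positive probability, a CRS step selects only a prescribed row. It then moves that row to a point with an everywhere positive density. Using the $n$ steps before $T$, one for each row, gives $\mathbb P(W_T\in O)>0$. ∎

*Proof of Theorem 2.* Since $\lambda_j(0)=0$, the existence of a pruned row implies $W^*\ne0$. Let $J$ be its set of nonzero rows. Choose a closed ball $D$ around $W^*$ on which:

- inequality (3) holds;
- the rows in $J$ are bounded away from zero;
- $\langle G_j,\hat w_j\rangle\ge\gamma>0$ for every $j\notin J$.

**Lower bound.** Fix $j\notin J$ and a large integer $R$. Let $\kappa$ be the first $t\ge T$ at which $W_t\notin D$ or $|w_{t,j}|>Rt^{-\beta^*}$. By (9) with large $K$, Lemma 4 applies to this single row, with $\Psi_t=|w_{t,j}|$ and $\beta=\beta^*$. Thus $\kappa<\infty$ almost surely, for all large $T$ and $R$. On the event $W_t\to W^*$, this means that $\limsup t^{\beta^*}|w_{t,j}|=\infty$.

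**Upper bound.** Fix $0<\beta<\beta'<\beta^*$ and put $\ell_t=\eta_tt^{\beta'}$. This sequence decreases to zero and is eventually below $\sqrt{\eta_t}$. By Lemma 1(ii), the probability that $W_t\in D$ and some selected row lands within $\ell_t$ of zero is at most
$$C\eta_t^{(1-d)/2}\ell_t^d\le Ct^{-1-d(\beta^*-\beta')}.$$
By Borel–Cantelli, this happens only finitely often. Unselected rows keep their nonzero values. So on the event $W_t\to W^*$, every row satisfies $|w_{t,j}|\ge\ell_t$ for all large $t$. Let $\kappa$ be the first $t\ge T$ at which this inequality fails or $W_t\notin D$.

Let $t<\kappa$ and $j\notin J$. Since $\eta_t/|w_{t,j}|\le t^{-\beta'}$, inequalities (4) and (10) and Young's inequality give
$$\mathbb E[|w_{t+1,j}|^r\mid\mathcal F_t]\le|w_{t,j}|^r-c\eta_t|w_{t,j}|^{r-1}+C\eta_tt^{-\beta'(r-1)}.$$

Let $U$ consist of the rows of $W-W^*$ in $J$. The corresponding part $G_J$ of $G$ extends to a Lipschitz function on $D$. Let the rows outside $J$ tend to zero in (3), and then use this Lipschitz bound. We obtain
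$$\langle G_J(W),U\rangle\ge\mu|U|^2-C|U|\sum_{j\notin J}|w_j| .$$
By (4), the increments of $U_t$ have conditional second and $r$-th moments $O(\eta_t^2)$ and $O(\eta_t^r)$. Hence (10) and Young's inequality give
$$\mathbb E[|U_{t+1}|^r\mid\mathcal F_t]\le(1-\mu\eta_t)|U_t|^r+C\eta_t\sum_{j\notin J}|w_{t,j}|^r+C\eta_t^{1+r/2}.$$

Set $\Psi_t=|U_t|^r+\Gamma\sum_{j\notin J}|w_{t,j}|^r$, with $\Gamma$ large. Since $D$ is bounded and $\beta'<\alpha/2$, on $\{t<\kappa\}$ we have
$$\mathbb E[\Psi_{t+1}\mid\mathcal F_t]\le(1-c\eta_t)\Psi_t+Ct^{-\beta'(r-1)}.$$
Choose an even $r$ with $\beta'(r-1)-\beta r>1$. As $\alpha<1$, we have $(1+1/t)^{\beta r}(1-c\eta_t)\le1$ for large $t$. Robbins–Siegmund therefore applies to $t^{\beta r}\Psi_t\mathbf 1\{t<\kappa\}$, and gives $V_t=O(t^{-\beta})$ on $\{\kappa=\infty\}$. Since $\beta<\beta^*$ was arbitrary, the claim follows. ∎

### B.3 Proof for Section 5 - Sampling in Non-Linear Deep Networks

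*Proof of Theorem 3.* Fix an integer $R\ge1$. Let $\kappa$ be the first $t\ge T$ at which $|W_t|\notin[1/R,R]$ or $\langle G_{t,j},\hat w_{t,j}\rangle<1/R$. By (9) with large $K$, Lemma 4 applies with $\Psi_t=|w_{t,j}|$ and $\beta=0$. Hence $\mathbb P(\kappa=\infty)=0$. A union over $R$ and $T$ proves the first claim.

Suppose the parameters converge to a point at which row $j$ is pruned. The limiting output layer is nonzero, because $\lambda_j$ vanishes at $W=0$. By continuity,
$$\liminf_t\,\langle G_{t,j},\hat w_{t,j}\rangle\ge\lim_t\big(\lambda_j(W_t,\vartheta_t)-|A_j(W_t,\vartheta_t)|\big)>0 .$$
Such a run belongs to the event of probability zero above. ∎

### B.4 Proof for Section 6 - CRS with a Vanishing Uniform Component

*Proof of Theorem 4.* Take $t$ large, so that $\epsilon=\epsilon_t=\sqrt{\eta_t}\le1/2$, and omit the index $t$. Let $\omega_j=q_j/q_j'$. The calculation in Appendix B.1 shows that the modified expected gradient has rows
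$$G_j'=A_j(W)+\mathbb E[|x_j|\,\theta\,\omega_j]\,\hat w_j .$$

From the definition of $q_j'$,
$$\omega_j\le1+2\epsilon,\qquad\omega_j\ge1-\frac{\epsilon k}{nq_j}.$$
The second inequality gives $\sum_ja_j\omega_j\ge(1-\epsilon)k\theta$. Let $\theta^*=\frac1k\sum_j|x_j||w_j^*|$. Then
$$\begin{aligned}\langle G',W-W^*\rangle&\ge\langle A(W),W-W^*\rangle+k\,\mathbb E\big[\theta\big((1-\epsilon)\theta-(1+2\epsilon)\theta^*\big)\big]\\&\ge F(W)-F(W^*)-C\epsilon(1+V^2)\\&\ge\mu V^2-C\epsilon(1+V^2).\end{aligned}$$
The second line uses $A=\nabla Q$, the convexity of $Q$, and $\theta(\theta-\theta^*)\ge(\theta^2-\theta^{*2})/2$.

Since $q_j'\ge q_j/2$, we still have $|XMW|\le C|W|$. Since $q_j'\ge\epsilon k/n$, we also have $\mathbb E[(Z_j/q_j')^r\mid X,W]\le C\epsilon^{1-r}$. With $\eta=\epsilon^2$, it follows that for every value of $W_t$,
$$\mathbb E[|W_{t+1}-W_t|^r\mid\mathcal F_t]\le C\eta\,\epsilon^{r-1}(1+V^r).$$

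Substitute these bounds into (10) and apply Young's inequality. For all large $t$,
$$\mathbb E[V_{t+1}^r\mid\mathcal F_t]\le(1-\mu\eta_t)V_t^r+C\eta_t^{1+r/4}.$$
Because $\eta_t=O(t^{-\alpha})$, the last term is summable for a sufficiently large even $r$. Robbins–Siegmund and $\sum\eta_t=\infty$ now give $V_t\to0$ almost surely. ∎
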